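# Sharp Sample Complexity for Invariant Feature Selection with Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many samples are needed to select the invariant features in the generative model of sparse Invariant Risk Minimization (IRM). Suppose that $k$ of $d$ features are invariant, that there are $m$ environments, and let $L=\log(d/\delta)$. The total sample size needed for exact selection with probability $1-\delta$ is of order

$$\min\left\{\frac{L+\sqrt{kL}}{\tau^2},\ \ \frac{L+\sqrt{mL}}{\Delta^2}+\frac{L}{\mu^2}\right\}.$$

Here $\mu$ is the smallest invariant weight, $\Delta$ measures the variation between environments, and $\tau$ measures the correlation left among the invariant features after regressing out the label. This improves the sample complexity theorem of Du and Banerjee (2025). The second term is attained in polynomial time. The first needs no variation between environments and can be much smaller than $k$. We also give a reduction from sparse PCA that explains the computational cost of the first term, and we show that no penalty weight makes the sparse IRM loss optimal.

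## 1 INTRODUCTION

A predictor that uses spurious features can fail when the environment changes. IRM (Arjovsky et al., 2019) tries to avoid such features by seeking a representation whose best predictor is the same in every training environment. Zhou et al. (2022) added a sparsity constraint, which turns the problem into one of feature selection.

Du and Banerjee (2025) analyzed this approach in a linear model with invariant, spurious and random features. Their Theorem 1 states that the invariant set minimizes the $L_0$-constrained IRM loss once each environment has $\mathrm{poly}(k)\log(dm/\delta)$ samples. With the remaining constants of order one, their equations (95), (97) and (101) call for a total sample size of order

$$\frac{m^3\,\lambda_{\max}^6\;k\log(dm/\delta)}{\mu^2\,\Delta^4}. \tag{1}$$

The largest covariance eigenvalue $\lambda_{\max}$ can grow linearly with the number of spurious features. The theorem concerns an exhaustive search and has no matching lower bound.

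We find the optimal rate in this model. Our contributions are as follows.

1. **Upper bound.** We replace the product (1) by the rate in the abstract (Theorem 1). The invariant features may be correlated and non-Gaussian, and an environment may have as few as two samples.
2. **Lower bound.** No estimator improves the dependence on $d,k,m,\mu,\Delta,\tau$ or $\delta$, even by a logarithmic factor (Theorem 2).
3. **Computation.** The second term of the rate is attained in polynomial time (Theorem 3). Below that term, in a stated parameter range, selection is at least as hard as sparse PCA (Theorem 4).
4. **Comparison with sparse IRM.** A new estimator is necessary. On a standard instance, the sparse IRM loss needs order $k^3/\Delta^2$ samples per environment, whatever its penalty weight (Proposition 5).

## 2 RELATED WORK

**Selection by invariance:** This line of work begins with Peters et al. (2016). Fan et al. (2024), Zhang et al. (2026) and Feng et al. (2026) prove non-asymptotic selection guarantees for penalized or constrained risks. Their models are more general than ours, and their guarantees require heterogeneous environments. The guarantee of Feng et al. (2026, Theorem 3), for example, assumes bounded covariance spectra and asks for at least order $k\log(d/k)/\mu^2$ samples in each environment.

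**Computation:** Finding an invariant set is NP-hard in general (Gu et al., 2025), although efficient methods exist under additional structure (Gu et al., 2025; Z. Wang et al., 2024). Zhou et al. (2026) give a conditional computational gap for invariant subspace recovery in a different model. Our efficient method scores the instability of each feature before fitting, an idea also used by Gu et al. (2025). Its fitting step adapts the forward-backward algorithm of Zhang (2011).

**Colliders:** Rebane and Pearl (1987) oriented edges using the dependence that conditioning on an effect creates among its causes. For Gaussian polytrees, Lou et al. (2021) show that pairwise tests succeed with order $\mu^{-4}\log d$ samples; see also Y. Wang et al. (2024). The pairwise test in Theorem 3 is this known idea. Our model need not be a polytree, and Theorem 1 applies even when no single pairwise correlation can be detected.

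**Testing:** Square-root dependence on dimension is familiar from signal detection (Ingster et al., 2010), as is scanning over subsets for correlation (Arias-Castro et al., 2012). Here we need exact recovery, uniformly over subsets, with possibly fewer than $k$ samples. The truncation in Definition 1 makes this possible.

## 3 PROBLEM SETTING

### 3.1 DATA GENERATION

We observe $n\ge2$ independent samples from each environment $e\in[m]$, and write $N=mn$. The features are partitioned, in an unknown way, into invariant, spurious and random sets $S,S_s,S_r$, with $|S|=k\ge1$. Following Du and Banerjee (2025),

$$y=\gamma^\top x_S+\epsilon,\qquad x_j^e=\zeta_jy+\alpha_j^e\epsilon_j\ \ (j\in S_s),\qquad x_j=\zeta_j\epsilon_j\ \ (j\in S_r). \tag{2}$$

The vector $x_S$ and the scalars $\epsilon,(\epsilon_j)_{j\notin S}$ are mutually independent and centered. Their laws do not depend on $e$, and $\mathbb E\epsilon_j^2=1$. The goal is to recover $S$.

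Regressing the features on the label defines

$$\theta=\frac{\mathbb E[xy]}{\mathbb Ey^2},\qquad z=x-\theta y,\qquad M=\mathbb E[z_Sz_S^\top].$$

Neither $\theta$ nor $M$ depends on $e$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_{\psi_2}=\sup_{\|u\|=1}\|u^\top X\|_{\psi_2}$ for the sub-Gaussian norm of a vector.

### 3.2 ASSUMPTIONS

Fix $\kappa\ge1$, $\mu\in(0,1]$ and $\Delta,\tau\in[0,1]$.

**Assumption 1.** The sub-Gaussian norms of $x_S$, $y$ and each $\epsilon_j$ are at most $\kappa$, as are all $|\zeta_j|$ and $|\alpha_j^e|$. Also $\mathbb Ey^2\ge\kappa^{-2}$ and $\mathrm{Cov}(x_S)\succeq\kappa^{-2}I$.

**Assumption 2.** For every $j\in S$, $|\gamma_j|\ge\mu$.

**Assumption 3.** For every $j\in S_s$,
$$\frac1m\sum_e\Big((\alpha_j^e)^2-\frac1m\sum_f(\alpha_j^f)^2\Big)^2\ge\Delta^2.$$

**Assumption 4.** For every $j\in S$, $\sum_{i\in S\setminus j}M_{ij}^2\ge\tau^2$.

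Let $\mathcal P$ be the class of models satisfying these assumptions. Taking $\Delta=0$ or $\tau=0$ removes the corresponding assumption. We set $\Delta=0$ if $m=1$, and $\tau=0$ if $k=1$.

**Remark 1.** The setting of Du and Banerjee corresponds to $\tau=0$. They require a deviation of $\Delta$ in every environment, while we require it only in mean square. We do not use their eigenvector condition. They normalize $\|x_S\|=1$, whereas we put the invariant features on the scale of unit variance, where their $\bar\gamma\sigma_0$ plays the role of $\mu$.

**Remark 2.** For $k\ge2$, Assumption 4 holds with some $\tau>0$ for almost every pair $(\gamma,\mathrm{Cov}(x_S))$. It is automatic for uncorrelated invariant features. In that case $M_{ij}=-\gamma_i\gamma_j\mathrm{Var}(x_i)\mathrm{Var}(x_j)/\mathbb Ey^2$ for $i\ne j$, so we can take $\tau=\sqrt{k-1}\,\mu^2/\kappa^6$.

## 4 THEORETICAL RESULTS

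Throughout, $d\ge2$, $\delta\in(0,1/4]$ and $L=\log(d/\delta)$. Positive constants $c,C,C_1,\dots$ depend only on $\kappa$. With $1/0=\infty$, define

$$N_{\rm cor}=\frac{L+\sqrt{kL}}{\tau^2},\qquad N_{\rm env}=\frac{L+\sqrt{mL}}{\Delta^2},\qquad N_{\rm reg}=\frac L{\mu^2},$$

$$N^*=\min\{N_{\rm cor},\ N_{\rm env}+N_{\rm reg}\}.$$

### 4.1 INFORMATION-THEORETIC ANALYSIS

Our estimator first looks for $k$ features that remain correlated after the label is regressed out. Take two disjoint parts of the pooled sample, each of size $\lfloor N/2\rfloor$. On each part, regress every feature on $y$ by least squares. Let $\hat M^{(1)}$ and $\hat M^{(2)}$ be the $d\times d$ second-moment matrices of the residuals. Put

$$\eta=\sqrt{L/N},\qquad \Lambda=C_1(1+k/N).$$

**Definition 1** (Core). For a set $T$ of size $k$ and $j\in T$, let

$$w_j=\hat M^{(1)}_{j,T\setminus j},\qquad a_j=\frac{w_j}{\max\{\|w_j\|,\Lambda\eta\}}.$$

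We call $T$ a *core* if $\|\hat M^{(1)}_{TT}\|\le\Lambda$ and $\langle a_j,\hat M^{(2)}_{j,T\setminus j}\rangle>C_2\eta$ for every $j\in T$.

If there is no core, the estimator turns to the environments. Let $\hat{\mathcal R}(T)$ be the smallest pooled mean squared error of a linear predictor of $y$ supported on $T$.

**Algorithm 1** (Screen, then fit).

1. For each feature $j$ and environment $e$, let $A_e$ and $B_e$ be the averages of $x_j^2$ over two disjoint sets of $\lfloor n/2\rfloor$ samples. With $R=C_3(1+1/(n\Delta))$, compute
$$W_e=\min\{A_e,R\},\qquad V_j=\frac1m\sum_e\Big(W_e-\frac1m\sum_fW_f\Big)B_e.$$
2. Keep the features $U=\{j:V_j\le\Delta^2/4\}$.
3. Let $\omega=\mu^2/(128\kappa^6)$ and $F(T)=\hat{\mathcal R}(T)+2\omega|T|$. Starting from $T=\emptyset$, add or delete one element of $U$ whenever this lowers $F$ by at least $\omega$. Make at most $2\kappa^2/\omega$ moves, and return $T$.

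Let $\hat S$ be a core if one exists, and the output of Algorithm 1 otherwise. If $\Delta=0$, take the latter output to be $\emptyset$. This estimator does not use $\tau$.

**Theorem 1** (Sample complexity). *There are constants $C_1,C_2,C_3,C$ such that, for every model in $\mathcal P$, if $N\ge CN^*$ then $\hat S=S$ with probability at least $1-\delta$.*

**Theorem 2** (Matching lower bound). *Let $\kappa\ge4$, $d\ge2k$, $k\mu^2\le1/64$, $\Delta\le1/4$ and $\tau\le1/24$. Suppose an estimator, possibly randomized, returns $S$ with probability at least $1-\delta$ for every Gaussian model in $\mathcal P$. Then $N\ge cN^*$ for an absolute constant $c>0$.*

The proofs are in Appendices B and C. Assumptions 1 and 2 already imply $k\mu^2\le\kappa^4$, so the restrictions on $\mu,\Delta,\tau$ in Theorem 2 concern only constants.

**Remark 3.** Take $\tau=0$, $\mu^2\asymp1/k$, and constant $\Delta$ and $\delta$. The optimal total sample size is then of order $k\log d+\sqrt{m\log d}$, while (1) is at least of order $m^3k^2\log d$.

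**Remark 4.** When $\tau>0$, one environment suffices. For constant $\tau$ and $\delta$ and $k\gg\log d$, order $\sqrt{k\log d}$ samples identify $S$. This is fewer samples than there are invariant features.

### 4.2 EFFICIENT ALGORITHMS

Searching for a core takes exponential time. The next result avoids that search.

**Theorem 3** (Polynomial time). *There is an algorithm with running time polynomial in $N$ and $d$ that, for every model in $\mathcal P$, returns $S$ with probability at least $1-\delta$ whenever*

$$N\ge C\min\{kL/\tau^2,\ N_{\rm env}+N_{\rm reg}\}.$$

*The second term is attained by Algorithm 1, which does not use $k$.*

In particular, for $\tau=0$ the minimax rate is attained in polynomial time.

For $\tau>0$ there can be a gap between Theorems 1 and 3. To explain it, let $\mathrm{SPCA}(N,d_0,k,\vartheta)$ be the following problem. We receive $N$ samples from $\mathcal N(0,I_{d_0}+\vartheta vv^\top)$, where $v$ has $k$ nonzero entries, each $\pm k^{-1/2}$. We must return the support of $v$.

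**Theorem 4** (Reduction from sparse PCA). *Assume the parameter restrictions of Theorem 2, together with $\delta=1/4$, $2\le k\le d_0\le d^{1/3}$ and $\vartheta=\tau\sqrt{2k}\le1$. There is an absolute constant $c>0$ such that the following holds when $N\le c(N_{\rm env}+N_{\rm reg})$. Any estimator with success probability $3/4$ on the Gaussian models in $\mathcal P$ gives an algorithm for $\mathrm{SPCA}(N,d_0,k,\vartheta)$ with success probability at least $3/4-d^{-1/8}$. The reduction uses $O(Nd)$ arithmetic operations and random draws.*

**Remark 5.** When $d_0$ is polynomially larger than $k^2$, efficient algorithms for sparse PCA are conjectured to need $k^2/\vartheta^2=k/(2\tau^2)$ samples, up to logarithms. Planted clique reductions support this conjecture (Berthet and Rigollet, 2013; Brennan and Bresler, 2019). If it holds, Theorem 3 is optimal among efficient algorithms, up to logarithms, when $2k\tau^2\le1$ and $d\ge k^7$. Theorem 4 itself is unconditional.

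### 4.3 COMPARISON: THE SPARSE IRM LOSS

Let $\hat{\mathcal R}^e(T)$ be the smallest mean squared error on $T$ within environment $e$. Up to a factor $m$, the loss of Du and Banerjee is

$$\hat{\mathcal L}_\rho(T)=\hat{\mathcal R}(T)+\rho\hat{\mathcal J}(T),\qquad \hat{\mathcal J}(T)=\hat{\mathcal R}(T)-\frac1m\sum_e\hat{\mathcal R}^e(T)\ge0.$$

Consider the Gaussian instance with $x_S\sim\mathcal N(0,I_k)$, $\gamma_j=1/(8\sqrt k)$ and $\mathbb Ey^2=1$. Let $m$ be even and $0<\Delta\le1/4$. There are at least $k$ spurious features, all with $\zeta_j=1$. Their noise variance is $1+\Delta$ in half of the environments and $1-\Delta$ in the others.

**Proposition 5** (Sparse IRM is suboptimal). *Suppose $k\ge C$ and $C(k+\log m)\le n\le ck^3/\Delta^2$. Fix a set $B$ of $k$ spurious features. With probability at least $0.9$,*

$$\hat{\mathcal L}_\rho(B)<\hat{\mathcal L}_\rho(S)\quad\text{for all }\rho\ge0.$$

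*This holds whether or not the predictors are restricted to the unit ball.*

On this instance Algorithm 1 succeeds with $O(kL+N_{\rm env})$ samples in total. A guarantee for the sparse IRM loss must ask for order $mk^3/\Delta^2$.

## 5 CONCLUSIONS

We characterized the minimax sample complexity of invariant feature selection in the sparse IRM model. Selection can use either the variation between environments or the residual correlation among invariant features. In the worst case, combining the two improves on the better one by at most a constant factor.

The results rely on the structure of (2). The lower bound is for the class $\mathcal P$, and smaller classes may have better rates. Our evidence for computational optimality is conditional and does not cover $2k\tau^2>1$.

## References

- E. Arias-Castro, S. Bubeck, and G. Lugosi. Detection of correlations. *Annals of Statistics*, 2012.
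- M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- Q. Berthet and P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828, 2013.
- M. Brennan and G. Bresler. Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *COLT*, 2019.
- J. Du and A. Banerjee. Computationally efficient methods for invariant feature selection with sparsity. *UAI*, PMLR 286:1112–1120, 2025.
- J. Fan, C. Fang, Y. Gu, and T. Zhang. Environment invariant linear least squares. *Annals of Statistics*, 2024.
- Y. Feng, S. Zhou, X. Guo, and L. Kong. Sparse environment-invariant generalized linear model: From statistics to optimization. arXiv:2612.03149, 2026.
- Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.
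- Y. Ingster, A. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
- X. Lou, Y. Hu, and X. Li. Learning linear polytree structural equation models. arXiv:2107.10955, 2021.
- J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *JRSS B*, 2016.
- G. Rebane and J. Pearl. The recovery of causal poly-trees from statistical data. *UAI*, 1987.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- Y. Wang, M. Gao, W. M. Tai, B. Aragam, and A. Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380, 2024.
- Z. Wang, Y. Hu, P. Bühlmann, and Z. Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.
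- T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 2011.
- X. Zhang, R. Mazumder, and A. Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.
- X. Zhou, Y. Lin, W. Zhang, and T. Zhang. Sparse invariant risk minimization. *ICML*, 2022.
- Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, and R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

## A BACKGROUND AND PRELIMINARIES

### A.1 CONCENTRATION

We use three standard facts, in which the constants are absolute.

**(F1) Bernstein** (Vershynin, 2018, Sections 2.7–2.8). If $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2}$ for $|\lambda|\le1/b$, then $|X|\le2\sigma\sqrt t+bt$ with probability at least $1-2e^{-t}$. The centered average of $N$ independent variables of $\psi_1$ norm at most $K$ satisfies this hypothesis with $\sigma=CK/\sqrt N$ and $b=CK/N$. Also $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.

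**(F2) Covariance estimation** (Wainwright, 2019, Theorem 6.5). For $N$ i.i.d. centered vectors in $\mathbb R^q$ of $\psi_2$ norm at most $K$, and $t\ge1$, with probability at least $1-2e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\le CK^2\Big(\sqrt{(q+t)/N}+(q+t)/N\Big).$$

**(F3) Bilinear forms** (Vershynin, 2018, Theorem 6.1.1 and Lemmas 6.2.2–6.2.3). For independent centered vectors $X,X'$ of $\psi_2$ norm at most $K$,
$$\mathbb Ee^{\lambda X^\top AX'}\le e^{CK^4\lambda^2\|A\|_F^2}\qquad\text{for }|\lambda|\le c/(K^2\|A\|).$$
The same holds for $X^\top AX$ when $X$ has independent coordinates and $A$ has zero diagonal.

Unless stated otherwise, we use tail bounds with $t=10L$. Each proof takes a union of at most $20d^2$ such events. Their total failure probability is at most $40d^2(\delta/d)^{10}<\delta/10$.

### A.2 RESIDUALS

By (2), $z_j=\alpha_j^e\epsilon_j$ for spurious features and $z_j=\zeta_j\epsilon_j$ for random features. These coordinates are independent of one another and of $(z_S,y)$. Cauchy–Schwarz gives $\|\theta_S\|\le\kappa^2$. Hence $\|z\|_{\psi_2}\le C$ and $\mathbb E[zy]=0$ in every environment.

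Suppose $N\ge CL$. On either part of the sample, with empirical mean $\hat{\mathbb E}$, (F1) gives $\hat{\mathbb E}y^2\ge\kappa^{-2}/2$. Call this event $\Omega$. On $\Omega$,

$$\hat M=\hat{\mathbb E}[zz^\top]-gg^\top,\qquad g=\frac{\hat{\mathbb E}[zy]}{(\hat{\mathbb E}y^2)^{1/2}}. \tag{3}$$

For every fixed vector $u$ and every $t\ge1$,

$$\Pr\big(\Omega\cap\{|u^\top g|>C\|u\|\sqrt{t/N}\}\big)\le2e^{-t}. \tag{4}$$

For $t\le N$, this is (F1) applied to $(u^\top z)y$. For $t>N$, use $|u^\top g|^2\le\hat{\mathbb E}(u^\top z)^2$ and apply (F1) to $(u^\top z)^2$. In particular, we may work on the event that $\|g\|_\infty\le C\eta$ on both parts.

## B PROOF OF THEOREM 1 (UPPER BOUND)

We first show that no wrong set is a core. We then show that $S$ is a core when $N\ge CN_{\rm cor}$, and that Algorithm 1 succeeds when $N\ge C(N_{\rm env}+N_{\rm reg})$.

### B.1 CORES

**Lemma 6** (No false core). *If $C_2$ is large enough and $N\ge CL$, then with probability at least $1-\delta/3$ no set $T\ne S$ is a core.*

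*Proof.* Condition on the first part of the sample. Fix $T\ne S$ with $|T|=k$ and $\|\hat M^{(1)}_{TT}\|\le\Lambda$. Put $B=T\setminus S$ and $b=|B|\ge1$. Let $A$ be the $B\times T$ matrix whose row $j$ is $a_j$, with a zero in position $j$.

Both $\hat M^{(1)}_{TT}$ and its diagonal part lie between $0$ and $\Lambda I$, so their difference has norm at most $\Lambda$. We obtain $A$ by selecting rows of this difference and scaling each by at most $1/(\Lambda\eta)$. Since also $\|a_j\|\le1$,

$$\|A\|\le1/\eta,\qquad\|A\|_F\le\sqrt b.$$

By (3) on the second part,

$$\sum_{j\in B}\langle a_j,\hat M^{(2)}_{j,T\setminus j}\rangle=\hat{\mathbb E}[z_B^\top Az_T]-g_B^\top Ag_T. \tag{5}$$

Write $z_B^\top Az_T=z_B^\top A_{BB}z_B+z_B^\top A_{B,T\cap S}z_{T\cap S}$. By Appendix A.2, (F3) applies to both summands. Cauchy–Schwarz and independence across samples then bound the moment generating function of the first term of (5) by $e^{C\lambda^2b/N}$ for $|\lambda|\le cN\eta$. By (F1) with $t=10bL$, this term is at most

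$$C\Big(\sqrt{b/N}\sqrt{bL}+\frac{bL}{N\eta}\Big)=2Cb\eta.$$

For the second term, apply (4) with $t=10bL$ to the $2^b$ vectors $A^\top s$, where $s\in\{\pm1\}^B$. Each has norm at most $\sqrt b/\eta$, so

$$|g_B^\top Ag_T|\le\|g\|_\infty\max_s|s^\top Ag_T|\le C\eta\cdot\frac{\sqrt b}{\eta}\cdot\sqrt b\,\eta=Cb\eta.$$

Thus (5) is at most $C_2b\eta$ for large $C_2$, and some $j\in B$ violates Definition 1. There are at most $d^{2b}$ sets $T$ for each $b$. The union bound costs at most $\sum_{b\ge1}d^{2b}2^{b+2}e^{-10bL}<\delta/10$. □

**Lemma 7** (The invariant set is a core). *If $C_1$ is large enough and $N\ge CN_{\rm cor}$, then $S$ is a core with probability at least $1-\delta/3$.*

*Proof.* By (3) and (F2), $\|\hat M^{(1)}_{SS}\|\le\|\hat{\mathbb E}[z_Sz_S^\top]\|\le\Lambda$ for large $C_1$.

Fix $j\in S$. Put $M_j=M_{j,S\setminus j}$ and $\tau_j=\|M_j\|\ge\tau$. For a fixed vector $u$, (F1), (3) and (4) give

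$$|\langle u,\hat M_{j,S\setminus j}-M_j\rangle|\le C\eta\|u\|$$

on either part. Use $u=M_j$ on the first part. Then condition on that part and use $u=a_j$ on the second. This gives

$$\langle a_j,\hat M^{(2)}_{j,S\setminus j}\rangle\ge\frac{\tau_j^2-C\eta\tau_j}{\max\{\|w_j\|,\Lambda\eta\}}-C\eta. \tag{6}$$

Let $\xi=\sqrt{(k+L)/N}\ge\eta$. We claim that $\|w_j\|\le\tau_j+C\xi$.

- If $\xi\le1$, this follows from (3) and (F2), because $|g_j|\le C\eta$ and $\|g_S\|^2\le\|\hat{\mathbb E}[z_Sz_S^\top]\|\le C$.
- If $\xi>1$, positive semidefiniteness gives $\|w_j\|^2\le\hat M^{(1)}_{jj}\Lambda\le C\xi^2$, because $\hat M^{(1)}_{jj}\le\hat{\mathbb E}z_j^2\le C$ by (F1).

Now suppose $N\ge N_{\rm cor}/\varepsilon$ with $\varepsilon\le1$. Then

$$\eta^2\le\eta\xi\le\varepsilon\tau^2,\qquad\Lambda\eta^2=C_1\Big(\frac LN+\frac{kL}{N^2}\Big)\le2C_1\varepsilon\tau^2.$$

Hence $\eta\max\{\|w_j\|,\Lambda\eta\}\le C\sqrt\varepsilon\,\tau_j^2$. For a small enough constant $\varepsilon$, the right side of (6) is at least $\eta(c/\sqrt\varepsilon-C)>C_2\eta$. □

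### B.2 SCREENING

**Lemma 8** (Spurious features are removed). *If $C_3$ is large enough and $N\ge CN_{\rm env}$, then $U=S\cup S_r$ with probability at least $1-\delta/3$.*

*Proof.* Fix $j$ and put $v_e=\mathbb E(x_j^e)^2\le2\kappa^4$. Let $\Pi$ be the projection of $\mathbb R^m$ orthogonal to the constant vectors, and let $\Delta_j=\|\Pi v\|/\sqrt m$. Then $\Delta_j\ge\Delta$ for spurious features and $\Delta_j=0$ for all others.

Suppose $N\ge N_{\rm env}/\varepsilon$ with $\varepsilon\le1$. Since $\eta^2/n=mL/N^2$,

$$\eta^2\le\varepsilon\Delta^2,\qquad\eta/\sqrt n\le\varepsilon\Delta^2,\qquad R\eta^2\le2C_3\varepsilon\Delta^2. \tag{7}$$

We bound the three terms of

$$V_j=\tfrac1m\langle\mathbb EW,\Pi v\rangle+\tfrac1m\langle W-\mathbb EW,\Pi v\rangle+\tfrac1m\langle\Pi W,B-v\rangle.$$

*First term.* We have $\mathrm{Var}(A_e)\le C/n$. For large $C_3\ge2\kappa^4$,

$$0\le v_e-\mathbb EW_e=\mathbb E(A_e-R)_+\le\frac{\mathrm{Var}(A_e)}{R-v_e}\le\frac\Delta4.$$

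So the first term is within $\Delta_j\Delta/4$ of $\Delta_j^2$.

*Second term.* Let primes denote independent copies. Truncation is 1-Lipschitz, so for $|\lambda|\le cn$,

$$\mathbb Ee^{\lambda(W_e-\mathbb EW_e)}\le\mathbb E\cosh\lambda(W_e-W_e')\le\mathbb E\cosh\lambda(A_e-A_e')\le e^{C\lambda^2/n}.$$

By independence across environments and (F1), the second term is at most $C(\Delta_j\eta+\eta^2)$ in absolute value.

*Third term.* Condition on $W$. Since $\|\Pi W\|_\infty\le R$, (F1) bounds its absolute value by

$$C\Big(\frac{\|\Pi W\|}{\sqrt m}\eta+R\eta^2\Big)\le C\Big(\Delta_j\eta+\frac{\|W-v\|}{\sqrt m}\eta+R\eta^2\Big).$$

Put $Y_e=(W_e-v_e)^2\le\min\{(A_e-v_e)^2,R^2\}$. By (F1), $\Pr(Y_e>s)\le2e^{-cn\min(s,\sqrt s)}$. For $s\le R^2$ we have $s/R\le\min(s,\sqrt s)$. Taking $\lambda=cn/(2R)$ therefore gives

$$\mathbb Ee^{\lambda Y_e}\le1+2\lambda\int_0^\infty e^{-cn\min(s,\sqrt s)/2}\,ds\le e^{C\lambda/n}.$$

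A Chernoff bound yields $\|W-v\|^2/m\le C(1/n+R\eta^2)$. As $R\ge1$, the third term is at most $C(\Delta_j\eta+\eta/\sqrt n+R\eta^2)$ in absolute value.

Combining the three bounds with (7), for a small enough constant $\varepsilon$,

$$|V_j-\Delta_j^2|\le\Delta_j\Delta/2+\Delta^2/8.$$

Thus $V_j\ge3\Delta^2/8$ for spurious features and $V_j\le\Delta^2/8$ for all others. □

### B.3 FITTING

**Lemma 9** (Random features are removed). *If $N\ge CN_{\rm reg}$, step 3 of Algorithm 1, run on $U=S\cup S_r$, returns $S$ with probability at least $1-\delta/3$.*

*Proof.* Step 3 is unchanged by rescaling features and never adds a zero feature. We may therefore take $\zeta_j=1$ on $S_r$. The samples of $(x_U,y)$ are then i.i.d., $\|x_U\|_{\psi_2}\le C$, and $\mathrm{Cov}(x_U)$ has spectrum in $[\kappa^{-2},\kappa^2]$.

Let $\hat\beta_T$ be the least squares fit on $T$. Put $q_T=\hat{\mathbb E}[x_U(y-\hat\beta_T^\top x)]$ and $\hat\Sigma=\hat{\mathbb E}[x_Ux_U^\top]$. Let $\ell=1/(2\kappa^2)$, so that $\omega=\ell^3\mu^2/16$, and let $s=k+\lceil\kappa^2/\omega\rceil\le C/\mu^2$. With probability at least $1-\delta/3$:

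1. $\hat{\mathbb E}y^2\le2\kappa^2$.
2. $\ell\|v\|^2\le v^\top\hat\Sigma v\le\|v\|^2/\ell$ for all $s$-sparse $v$.
3. $\|\hat\beta_S-\gamma\|_\infty\le C\eta\le\mu/2$.
4. $\|q_S\|_\infty\le C\eta$.

Item 1 is (F1). Item 2 is (F2) with $t=10sL$ and a union over supports. For item 3, condition on the invariant features. Each coordinate of the error is a linear form in the independent noises $\epsilon$, with squared coefficient norm at most $1/(\ell N)$, and $\|\epsilon\|_{\psi_2}\le\kappa$ by Jensen's inequality. For item 4, $q_S$ vanishes on $S$. Each random feature is independent of the residual vector, whose mean square is at most $\hat{\mathbb E}y^2$.

By item 1, $F(\emptyset)\le2\kappa^2$. Since $F\ge0$, the search ends at a set $T$ that admits no further move, and $|T|\le\kappa^2/\omega$. Put $a=|S\setminus T|$, $b=|T\setminus S|$ and $v=\hat\beta_T-\hat\beta_S$.

For $j\in S\setminus T$, adding $j$ lowers $\hat{\mathcal R}$ by at least $\ell q_{T,j}^2$. Hence $q_{T,j}^2\le3\omega/\ell$. Also $v_j^2\ge\mu^2/4$ by item 3.

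For $j\in T\setminus S$, deleting $j$ raises $\hat{\mathcal R}$ by at most $v_j^2/\ell$. Hence $v_j^2\ge\ell\omega$.

Now $\hat\Sigma v=q_S-q_T$, where $q_S$ vanishes on $S$ and $q_T$ vanishes on $T$. Item 2 and Cauchy–Schwarz give $\ell^2\|v\|^2\le3a\omega/\ell+Cb\eta^2$. The coordinate bounds give $\ell^2\|v\|^2\ge4a\omega/\ell+b\ell^3\omega$. When $N\ge CN_{\rm reg}$ with a large enough constant, these inequalities force $a=b=0$. □

*Proof of Theorem 1.* Since $N^*\ge L$, Lemma 6 applies. If $N\ge CN_{\rm cor}$, Lemmas 6 and 7 show that $S$ is the only core. Otherwise $N\ge C(N_{\rm env}+N_{\rm reg})$. Then any core equals $S$, and Lemmas 8 and 9 show that Algorithm 1 also returns $S$. The event in Lemma 9 concerns the fixed set $S\cup S_r$, so reusing the data costs only a union bound. □

## C PROOF OF THEOREM 2 (LOWER BOUND)

We hide one invariant feature among decoys that are either all random or all spurious. We compare each kind of column with the reference law $P_0=\mathcal N(0,I_N)$. Constants in this appendix are absolute.

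### C.1 DIVERGENCES

For a law $P$ with a positive density on $\mathbb R^N$, define

$$D_2(P_0\|P)=\log\mathbb E_{P_0}\frac{dP_0}{dP},\qquad\mathsf D(P)=2\,\mathrm{KL}(P\|P_0)+D_2(P_0\|P).$$

The Donsker–Varadhan inequality gives $\mathbb E_P\log(dP_0/dQ)\le\mathrm{KL}(P\|P_0)+D_2(P_0\|Q)$. Adding $\mathrm{KL}(P\|P_0)$ and symmetrizing,

$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le\mathsf D(P)+\mathsf D(Q). \tag{8}$$

If $P=\mathcal N(f,K)$ and $K$ has eigenvalues $\lambda_i\ge3/4$, Gaussian integration gives

$$2\,\mathrm{KL}(P\|P_0)=\|f\|^2+\sum_i(\lambda_i-1-\log\lambda_i),$$

$$D_2(P_0\|P)=f^\top(2K-I)^{-1}f+\frac12\sum_i\log\Big(1+\frac{(\lambda_i-1)^2}{2\lambda_i-1}\Big).$$

Each eigenvalue contributes at most $(\lambda_i-1)^2/\lambda_i$ to each expression. Therefore

$$\mathsf D(P)\le3\|f\|^2+3\|K-I\|_F^2. \tag{9}$$

We next define the law $Q_s$ of the noise column of a spurious decoy. Put $h=2\Delta\le1/2$ and form $\lfloor m/2\rfloor$ pairs of environments. Independently in each pair, assign the Gaussian noise variances $1/(1+h)$ and $1/(1-h)$ in random order. An unpaired environment gets variance 1.

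The two variances in a pair differ by at least $2h$. For $m\ge2$, their mean square deviation over all environments is thus at least $2h^2\lfloor m/2\rfloor/m\ge\Delta^2$. So Assumption 3 holds for every assignment.

**Lemma 10** (Spurious decoys). $\mathsf D(Q_s)\le C\min\{N\Delta^2,\ N^2\Delta^4/m\}$.

*Proof.* Both divergences add over pairs, so consider one pair. Let $X$ be half the difference between the sums of squares in its two environments. The likelihood ratio against $P_0$ is $(1-h^2)^{n/2}\cosh(hX)$.

Under $P_0$, $\mathbb EX^2=n$ and $\mathbb EX^4=3n^2+6n\le9n^2$. Use $1/\cosh x\le\min\{1,\,1-x^2/2+x^4/4\}$ and $-\log(1-h^2)\le h^2+h^4$. The contribution to $D_2$ is at most

$$\frac n2(h^2+h^4)+\min\Big\{0,\,-\frac{nh^2}2+\frac94n^2h^4\Big\}\le\min\{nh^2,3n^2h^4\}.$$

Under $Q_s$, $\mathbb EX^2=(n^2h^2+n(1+h^2))/(1-h^2)^2$. Since $\log\cosh x\le x^2/2$, the contribution to $\mathrm{KL}(Q_s\|P_0)$ is at most $\frac{h^2}2(\mathbb EX^2-n)\le Cn^2h^4$. By convexity it is also at most $Cnh^2$. Summing over pairs proves the claim. □

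### C.2 THE HARD INSTANCES

**Lemma 11** (Gaussian models). *Let $y\sim\mathcal N(0,1)$ and $z_S\sim\mathcal N(0,M)$ be independent. Put $x_S=\theta_Sy+z_S$ and $\phi=M^{-1}\theta_S$. Suppose $\frac12I\preceq M\preceq2I$, $\min_j\phi_j\ge2\mu$ and $\theta_S^\top\phi\le1$. Then $(x_S,y)$ satisfies (2) and Assumptions 1 and 2 with $\kappa=4$.*

*Proof.* By Gaussianity, $y=\gamma^\top x_S+\epsilon$ with $\epsilon$ independent of $x_S$, where $\gamma=(M+\theta_S\theta_S^\top)^{-1}\theta_S=\phi/(1+\theta_S^\top\phi)$. So $\gamma_j\ge\mu$. Moreover $M\preceq\mathrm{Cov}(x_S)\preceq(1+\theta_S^\top\phi)M\preceq4I$. □

Put $\nu=4\mu$, $r=3\tau\le1/8$ and $S_0=[k-1]$. Let $M_0$ be the identity plus $\tau$ times the adjacency matrix of the path on $S_0$, so $\|M_0-I\|\le1/12$. Let $\mathcal V$ be the orthogonal complement of $M_0^{1/2}\mathbf1$ if $k\ge3$, and $\mathcal V=\mathbb R^{k-1}$ otherwise.

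For $J\in\{k,\dots,d\}$ and $u\in\mathcal V$, set $S=S_0\cup\{J\}$ and

$$x_{S_0}=\nu M_0\mathbf1\,y+M_0^{1/2}g,\qquad x_J=\nu y+u^\top g+\sqrt{1-r^2}\,g',$$

where $y$, $g\in\mathbb R^{k-1}$ and $g'$ are independent standard Gaussians. Call $u$ *good* if $r/2\le\|u\|\le2r$. We check that every good $u$ gives a valid model.

First, $M$ has diagonal blocks $M_0$ and $1-r^2+\|u\|^2$, and off-diagonal block $M_0^{1/2}u$. Since $\|u\|\le1/4$, we get $\|M-I\|\le1/2$.

Second, $\|M_0^{1/2}u\|\ge\tau$, so Assumption 4 holds in row $J$. It holds in the other rows by the path when $k\ge3$, and by symmetry when $k=2$.

Third, block inversion gives

$$\phi_J=\frac{\nu(1-u^\top M_0^{1/2}\mathbf1)}{1-r^2},\qquad\phi_{S_0}=\nu\mathbf1-\phi_JM_0^{-1/2}u.$$

We have $|u^\top M_0^{1/2}\mathbf1|\le1/4$ and $\|M_0^{-1/2}u\|\le1/3$. Thus $\phi_J\in[3\nu/4,4\nu/3]$, and every entry of $\phi$ lies in $[\nu/2,3\nu/2]$. Hence $\theta_S^\top\phi=\phi^\top M\phi\le54k\mu^2\le1$, and Lemma 11 applies.

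We choose $u$ as follows, for a large absolute constant $K_0$.

- If $k\le K_0L$, fix any $u\in\mathcal V$ of norm $r$.
- If $k>K_0L$, draw $u\sim\mathcal N(0,r^2I_{\mathcal V}/(k-2))$. A chi-square tail bound shows that $u$ is good with probability at least $1-\delta/4$.

Condition on the $N$ samples of $(y,g)$, and write $\mathbf y$ for the label vector. Subtract $\nu\mathbf y$ from each of the columns $k,\dots,d$, and let $P$ be the resulting law of column $J$. Below, $\mathbb E$ averages over the conditioning.

In the first case, $P$ has covariance $(1-r^2)I$ and a mean of expected squared norm $Nr^2$. In the second case, $P=\mathcal N(0,K)$ with

$$K=(1-r^2)I+\frac{r^2}{k-2}GG^\top,$$

where $G$ is an $N\times(k-2)$ standard Gaussian matrix. Here $\mathbb E\|K-I\|_F^2=r^4N(N+1)/(k-2)$. By (9),

$$\mathbb E\mathsf D(P)\le\begin{cases}CN\tau^2,&k\le K_0L,\\ CN^2\tau^4/k,&k>K_0L.\end{cases} \tag{10}$$

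After the same subtraction, a spurious decoy with $\zeta_j=\nu$ has law $Q_s$. A standard Gaussian random feature has law $Q_r=\mathcal N(-\nu\mathbf y,I)$, and (9) gives $\mathbb E\mathsf D(Q_r)\le48N\mu^2$.

### C.3 FINDING THE HIDDEN FEATURE

Fix $Q\in\{Q_s,Q_r\}$ and put $p=d-k+1\ge\max\{2,d/2\}$. Under $\mathbb P$, draw $J$ uniformly from $\{k,\dots,d\}$. Draw column $J$ from $P$ and the other $p-1$ columns from $Q$, independently given the samples of $(y,g)$. Under $\mathbb Q$, draw column $J$ from $Q$ as well.

Let $a$ and $b$ be the probabilities under $\mathbb P$ and $\mathbb Q$ that the estimator returns $S_0\cup\{J\}$. The assumed guarantee gives $a\ge1-5\delta/4\ge11/16$. Under $\mathbb Q$ the data are independent of $J$, so $b\le1/p$. By the chain rule, (8) and data processing,

$$\mathbb E\mathsf D(P)+\mathbb E\mathsf D(Q)\ge(a-b)\log\frac{a(1-b)}{b(1-a)}\ge\frac3{16}\log\frac p{4\delta}\ge\frac1{16}\log\frac p\delta\ge\frac L{24}.$$

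The last two steps use $p/\delta\ge8$, $p\ge d/2$ and $L\ge\log8$.

If $\mathbb E\mathsf D(P)\ge L/48$, then (10) gives $N\ge cN_{\rm cor}$ in both cases. Otherwise $\mathbb E\mathsf D(Q)\ge L/48$ for both choices of $Q$. The choice $Q_r$ gives $N\ge cN_{\rm reg}$. The choice $Q_s$, with Lemma 10, gives $N\ge cN_{\rm env}$. In either case $N\ge cN^*$. □

## D PROOF OF THEOREMS 3 AND 4 (COMPUTATION)

*Proof of Theorem 3.* If $N\ge C(N_{\rm env}+N_{\rm reg})$, run Algorithm 1, which is correct by Lemmas 8 and 9. Screening takes $O(Nd)$ operations. There are $O(\mu^{-2})=O(N)$ moves, and each requires at most $d$ least squares fits.

Otherwise $N\ge CkL/\tau^2$, and we return

$$\Big\{j:\ \max_{i\ne j}|\hat M^{(1)}_{ij}|>\frac{\tau}{2\sqrt k}\Big\}.$$

By (F1), (3) and (4), every off-diagonal entry is within $C\eta<\tau/(2\sqrt k)$ of $\mathbb E[z_iz_j]$. This expectation is zero when $j\notin S$. When $j\in S$, Assumption 4 gives an $i$ for which its magnitude is at least $\tau/\sqrt k$. □

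*Proof of Theorem 4.* Assign the $N$ rows to $m$ environments of size $n$. Draw $\mathbf y\sim\mathcal N(0,I_N)$, and define $\nu,Q_s,Q_r$ as in Appendix C. Since $\nu^2\le1/4$,

$$\mathbb Ee^{D_2(P_0\|Q_r)}=\mathbb Ee^{\nu^2\|\mathbf y\|^2}\le e^{2N\nu^2}.$$

We have $L\le3\log d$, and either $N\le2cN_{\rm reg}$ or $N\le2cN_{\rm env}$. For small $c$, the display above or Lemma 10 therefore provides $Q\in\{Q_r,Q_s\}$ with $\mathbb Ee^{D_2(P_0\|Q)}\le d^{1/12}$.

Form $d_0$ disjoint blocks of $p=\lfloor d/d_0\rfloor$ column positions. Put each sparse PCA column at a uniformly random position in its own block. Fill all other positions with independent draws from $Q$. Finally, add $\nu\mathbf y$ to every column and run the estimator.

The sparse PCA columns outside the support are independent with law $P_0$. Given $\mathbf y$, a block containing one of them has likelihood ratio $\frac1p\sum_j\frac{dP_0}{dQ}(\text{column }j)$ against $Q^{\otimes p}$. Its chi-square divergence is $(e^{D_2(P_0\|Q)}-1)/p$.

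Consider the ideal data set in which these columns are also drawn from $Q$. The KL divergence of the constructed data from the ideal data is at most

$$d_0\,d^{1/12}/p\le2d_0^2\,d^{1/12}/d\le2d^{-1/4}.$$

By Pinsker's inequality, their total variation distance is at most $d^{-1/8}$. This bound holds conditionally on the positions $S$ of the support columns.

In the ideal data, $M=I+\vartheta vv^\top$, with $v$ restricted to its support, and $\theta_S=\nu\mathbf1$. Each off-diagonal row of $M$ has norm $\vartheta\sqrt{k-1}/k\ge\tau$. Also

$$\phi=\nu\Big(\mathbf1-\frac\vartheta{1+\vartheta}\,vv^\top\mathbf1\Big)$$

has entries at least $\nu/2$, and $\theta_S^\top\phi\le k\nu^2\le1$. By Lemma 11, the ideal law is a mixture of Gaussian models in $\mathcal P$. The estimator therefore returns $S$ on the constructed data with probability at least $3/4-d^{-1/8}$. The blocks that meet $S$ give the support of $v$. □

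## E PROOF OF PROPOSITION 5 (COMPARISON WITH SPARSE IRM)

*Proof.* We show that $B$ has both a smaller risk and a smaller penalty than $S$.

Let $s_e=1\pm\Delta$ be the spurious noise variance. In environment $e$, the regression of $y$ on $x_B$ has coefficients $\mathbf1/(k+s_e)$ and residual variance $r_e=s_e/(k+s_e)\le2/k$. The fixed predictor $v_0=\mathbf1/(k+1)$ lies in the unit ball and has risk

$$r_e+\frac{k\Delta^2}{(k+s_e)(k+1)^2}\le r_e+\frac{\Delta^2}{k^2}.$$

Unconstrained Gaussian least squares gives $\mathbb E\hat{\mathcal R}^e(B)=r_e(1-k/n)$, and a constraint can only increase this. Bounding $\hat{\mathcal R}(B)$ by the pooled empirical risk of $v_0$,

$$\mathbb E\hat{\mathcal R}(B)\le\frac3k,\qquad\mathbb E\hat{\mathcal J}(B)\le\frac{\Delta^2}{k^2}+\frac2n.$$

By Markov's inequality, with probability at least $0.98$ both quantities are at most 100 times these bounds.

For $S$, put $\sigma^2=\mathrm{Var}(\epsilon)=63/64$. Without the norm constraint, Cochran's theorem gives

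$$N\hat{\mathcal R}(S)/\sigma^2\sim\chi^2_{N-k},\qquad N\hat{\mathcal J}(S)/\sigma^2\sim\chi^2_{(m-1)k}.$$

For large $k$ and $n\ge2k$, it follows that $\hat{\mathcal R}(S)\ge1/8$ and $\hat{\mathcal J}(S)\ge k/(8n)$ with probability at least $0.98$.

Since $\|\gamma\|=1/8$ and $n\ge C(k+\log m)$, (F2) applied to $(x_S,\epsilon)$ shows that the pooled fit and all $m$ separate fits lie in the unit ball with probability at least $0.99$. On that event the constraint changes nothing.

Finally, if $k>3200$ and $n\le k^3/(1600\Delta^2)$, then $300/k<1/8$ and $100(\Delta^2/k^2+2/n)<k/(8n)$. Hence $\hat{\mathcal R}(B)<\hat{\mathcal R}(S)$ and $\hat{\mathcal J}(B)<\hat{\mathcal J}(S)$, which proves the claim for every $\rho\ge0$. □
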